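# Optimal sample complexity of nonsmooth nonconvex stochastic multi-objective descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective descent method should reach a Pareto stationary point without making any objective worse than it was at the start. We determine how many stochastic Jacobian samples this takes for $m$ Lipschitz objectives that need be neither smooth nor convex. Let $G^2$ bound the second moment of each stochastic gradient, let $D$ bound the decrease that all objectives can achieve together, and put $K=2+D/(\delta\varepsilon)$. We give a mirror descent method that finds such a $(\delta,\varepsilon)$-stationary point with
$$O\big(G^2\varepsilon^{-2}(K+\ln m\,\ln K)\big)$$
samples. It draws one sample per iteration, solves no subproblem and never evaluates an objective. We prove a matching lower bound for $1\ll K\ll G^2/\varepsilon^2$, and show that the second term is necessary for all large $K$. The first term is the cost of a single objective, so protecting all $m$ objectives has an additive price. Other step sizes give stationarity for one explicit weighted sum, and the rate $\varepsilon^{-7/2}$ under Lipschitz Hessians. A variant handles a preference function with exact caps on the objectives.

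## 1 Introduction

Multi-objective optimization (MOO) seeks good trade-offs among the components of $F=(f_1,\dots,f_m)$. The multiple gradient descent algorithm (MGDA) [1, 2] moves along a direction that decreases every component. It therefore approaches Pareto stationarity while keeping
$$F(x)\le F(x_0)\quad\text{componentwise}.\tag{1}$$
Stationarity alone can be reached by ignoring all objectives but one, as observed in [3]. Property (1) is what distinguishes a descent method. It prevents any task from being sacrificed, and it keeps runs started near different parts of the Pareto front from collapsing onto one trade-off.

In stochastic multi-objective optimization (SMOO), inserting sampled gradients into MGDA gives a biased direction. Remedies include growing batches [4, 5], gradient tracking [6], independent repeated samples [7, 8], and momentum on the weighted gradient with entropic weight updates [9]. These works treat smooth or generalized smooth objectives. In the nonconvex case, the standard cost of reaching a stationarity residual $\varepsilon$ with fresh samples is $O(\varepsilon^{-4})$, without requiring (1); see the comparison in [8].

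Our starting point is the multi-gradient stochastic mirror descent (MSMD) method of Yang, Tang, Lv, He and Yang [10]. They write the direction subproblem as a saddle point problem that is linear in the Jacobian, so that a single sample updates both the direction and the weights without bias. Their method freezes the iterate during a long inner loop, and their bound amounts to $O(\varepsilon^{-12})$ samples. It does not establish (1). It also assumes Lipschitz gradients, which the max-pooling networks in their experiments do not have.

For one nonsmooth nonconvex objective, the standard tractable goal is Goldstein's $(\delta,\varepsilon)$-stationarity [11, 12]. Cutkosky, Mehta and Orabona [13] obtained the optimal stochastic rate $G^2D/(\delta\varepsilon^3)$. Goldstein-type methods for several objectives [14] and for constraints [15] use exact function values. With exact values one can minimize $\max_i\{f_i-f_i(x_0)\}$. With stochastic gradients alone, the maximizing index is unknown, and so is any unbiased subgradient of the maximum. We know of no earlier sample bound for reaching stationarity together with (1) in this setting.

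We propose *path mirror descent* (PMD), which runs the two updates of MSMD while the iterate moves. The quantity that drives the weight update then becomes a stochastic line integral of $F$. Hence the regret bound for the weights controls the actual change of every objective, with no smoothness needed. Table 1 lists the results.

**Table 1.** Sample complexity at constant confidence. Every output satisfies (1). The last two rows show only the dependence on $\varepsilon$.

| Objectives | Stationarity | Samples | Result |
|---|---|---|---|
| Lipschitz | Goldstein–Pareto | $O\big(\frac{G^2}{\varepsilon^2}(K+\ln m\ln K)\big)$ | Corollary 4.1; tight by Theorem 5.3 |
| Lipschitz | Goldstein, for one returned weighted sum | $O\big(\frac{G^2}{\varepsilon^2}K+\frac{G^4}{\varepsilon^4}\ln m\ln K\big)$ | Corollary 4.2 |
| Lipschitz gradients | Pareto | $O(\varepsilon^{-4})$ | Corollary 4.3(a) |
| Lipschitz gradients and Hessians | Pareto | $O(\varepsilon^{-7/2})$ | Corollary 4.3(b) |

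The term $\ln m\ln K$ has a simple meaning. A decrease already secured in all objectives is a margin against later errors, and each doubling of that margin costs $G^2\varepsilon^{-2}\ln m$ samples. Our main lower bound shows that every algorithm must pay this price again at each scale. The number of objectives does not affect the order of the complexity until $\ln m$ exceeds $K/\ln K$.

Several ingredients come from earlier work. Learning the step online and sampling at a random point of the step is the conversion of [13], which also uses barycenters to exploit Lipschitz Hessians. The single-sample coupling of direction and weights is from [10]. Steering a vector of cumulative changes into an orthant is Blackwell approachability [16], and the slow weights of Corollary 4.2 resemble two-time-scale schemes for opportunistic approachability [17]. Theorem 5.2 adapts the zero-chain technique of [18, 19], which [13] used for one objective.

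Section 2 gives definitions and three standard lemmas. Section 3 presents PMD and Section 4 analyzes it. Section 5 proves the lower bounds, Section 6 treats preferences, and Section 7 concludes.

## 2 Preliminaries

Throughout, $m\ge2$, $[m]=\{1,\dots,m\}$, and $\Delta^m$ is the standard simplex. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto the unit ball, and $[a]_+=\max\{a,0\}$. For $v\in\mathbb R^m$, the vectors $|v|$ and $v^2$ are formed componentwise. The Jacobian $\nabla F(x)\in\mathbb R^{n\times m}$ has columns $\nabla f_i(x)$, and $f_\lambda=\sum_i\lambda_if_i$.

### 2.1 Nonsmooth multi-objective optimization

For a Lipschitz function $f$ with Clarke subdifferential $\partial f$, the Goldstein subdifferential is the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$

**Definition 2.1.** For $\lambda\in\Delta^m$, let
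$$r_\delta(x)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{i}\partial_\delta f_i(x)\Big),\qquad r_\delta(x,\lambda)=\operatorname{dist}\big(0,\partial_\delta f_\lambda(x)\big).$$
A point $x$ is a *$(\delta,\varepsilon)$-solution* if $F(x)\le F(x_0)$ and $r_\delta(x)\le\varepsilon$.

The first residual is the one used in [14]. The sum rule gives $r_\delta(x)\le r_\delta(x,\lambda)$, and the second residual can be much more demanding. For example, take
$$f_1(a,b)=a+b+2|b|,\qquad f_2(a,b)=-a+b-2|b|.$$
Then $r_\delta(0)=0$, although the direction $(-2,-1)$ decreases both objectives. With $q=\lambda_1-\lambda_2$, all Goldstein subgradients of $f_\lambda$ have the form $(q,1+2qs)$ with $|s|\le1$. Thus $r_\delta(0,\lambda)\ge1/\sqrt5$ for every $\lambda$.

### 2.2 Mirror descent and concentration

The first two lemmas are the usual estimates for Euclidean and entropic mirror descent.

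**Lemma 2.1.** Let $\|w_0\|\le1$ and $w_{t+1}=\Pi(w_t-h_t/\Lambda)$, where $\Lambda>0$. For every interval $I$ of indices and every $\|w\|\le1$,
$$\sum_{t\in I}\langle h_t,w_t-w\rangle\le2\Lambda+\frac1{2\Lambda}\sum_{t\in I}\|h_t\|^2 .$$

*Proof.* Expand $\|w_{t+1}-w\|^2\le\|w_t-w-h_t/\Lambda\|^2$, sum over $I$, and use $\|w_t-w\|\le2$. ∎

**Lemma 2.2.** Let $\lambda_0\in\Delta^m$ be uniform and $\lambda_{t+1,i}\propto\lambda_{t,i}e^{a_{t,i}}$, where $\|a_t\|_\infty\le1$. Then
$$\max_i\sum_{t<N}a_{t,i}\le\ln m+\sum_{t<N}\langle\lambda_t,a_t+a_t^2\rangle,\qquad \|\lambda_{t+1}-\lambda_t\|_1\le4\langle\lambda_t,|a_t|\rangle .$$

*Proof.* Put $c_t=\sum_i\lambda_{t,i}e^{a_{t,i}}$. Since $\lambda_{N,i}\le1$, we have $\sum_{t<N}a_{t,i}\le\ln m+\sum_{t<N}\ln c_t$. The first claim follows from $e^a\le1+a+a^2$ for $|a|\le1$. For the second,
$$\|\lambda_{t+1}-\lambda_t\|_1\le|1-c_t|+\sum_i\lambda_{t,i}|e^{a_{t,i}}-1|\le2\sum_i\lambda_{t,i}|e^{a_{t,i}}-1|,$$
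and $|e^a-1|\le2|a|$. ∎

Below, $\mathbb E_t$ denotes expectation conditional on everything before step $t$.

**Lemma 2.3.** Let $\eta=G^2/\Lambda$. Suppose an adapted sequence satisfies $|Y_t|\le b\Lambda$, $\mathbb E_tY_t\le\mu$ and $\mathbb E_tY_t^2\le b^2G^2$. For $B>0$, with probability at least $1-e^{-B}$,
$$\sum_{t<N}Y_t\le N(\mu+b\eta)+b\Lambda B\quad\text{for all }N.$$

*Proof.* The same bound on $e^a$ gives $\mathbb E_te^{Y_t/(b\Lambda)}\le e^{(\mu+b\eta)/(b\Lambda)}$. Apply Ville's maximal inequality to the supermartingale $\exp\big(\sum_{t<N}(Y_t-\mu-b\eta)/(b\Lambda)\big)$. ∎

## 3 Our Method

**Assumption 3.1.** Each $f_i:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz, and $\sup_x\min_i\{f_i(x_0)-f_i(x)\}\le D<\infty$.

**Assumption 3.2.** A query at $x$ draws a fresh sample $\xi$ and returns a matrix $\nabla F(x;\xi)$. For Lebesgue almost every $x$ and every $i$,
$$\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x),\qquad\mathbb E\|\nabla f_i(x;\xi)\|^2\le G^2 .$$

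The noise may be heavy-tailed and arbitrarily correlated across objectives. Fix an accuracy $0<\varepsilon\le G$ and a failure probability $\beta\in(0,1)$, and set
$$T=\Big\lceil\Big(\frac{100G}{\varepsilon}\Big)^2\Big\rceil,\qquad\eta=\frac G{\sqrt T},\qquad\Lambda=G\sqrt T,\qquad A=\Big\lceil\ln\frac{2(m+3)}\beta\Big\rceil .$$
Then $\varepsilon/101\le\eta\le\varepsilon/100$, $\Lambda=\eta T$ and $G^2=\eta\Lambda$. Let $\operatorname{clip}$ denote projection of a vector or scalar onto the centered ball of radius $\Lambda$.

A *phase* follows a path of length at most $R$. It consists of $B$ blocks of $T$ iterations. Block $l$ is the index set $I_l=\{(l-1)T,\dots,lT-1\}$.

**Algorithm 1: Phase$(x,R,B)$.** Set
$$\rho=R/B,\qquad\alpha=\rho/T,\qquad\gamma=\frac{\ln m}{B\Lambda}.$$
Start with $z_0=x$, $d_0=0$ and uniform $\lambda_0$. For $t=0,\dots,BT-1$:

1. Draw independently $s_t$ uniform on $[0,1]$ and $u_t$ uniform on the unit ball. Query $J_t=\nabla F(y_t;\xi_t)$ at $y_t=z_t+\alpha(s_td_t+u_t)$.
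2. Put $g_t=\operatorname{clip}(J_t\lambda_t)$ and $v_{t,i}=\operatorname{clip}\big((J_t^\top d_t)_i\big)$.
3. Update
$$z_{t+1}=z_t+\alpha d_t,\qquad d_{t+1}=\Pi(d_t-g_t/\Lambda),\qquad\lambda_{t+1,i}\propto\lambda_{t,i}e^{\gamma v_{t,i}} .$$
4. If $t+1=kT$, *halt at block $k$* when
$$Q_k:=\alpha\sum_{t'<kT}\langle\lambda_{t'},v_{t'}\rangle>7\eta R-45\eta k\rho.\tag{2}$$

If (2) never holds, the phase is *completed* and returns $z_{BT}$.

**Algorithm 2: Path mirror descent.** Choose $R_0>0$ and integers $B_j$. For $j=0,1,\dots$, run Phase$(x_j,R_j,B_j)$ with $R_j=2^jR_0$.

- If the phase is completed, let $x_{j+1}$ be its output.
- If it halts at block $k$, draw $l$ uniformly from $[k]$ and return
$$\hat\lambda=\frac1T\sum_{t\in I_l}\lambda_t,\qquad\hat x=\begin{cases}x_0,&j=0,\\ z_{(l-1)T},&j\ge1.\end{cases}$$

Each iteration takes a step and uses only the two products $J_t\lambda_t$ and $J_t^\top d_t$ of one sample. The Jacobian is never stored. Selecting $l$ by reservoir sampling keeps the memory at $O(n+m)$. The method does not need to know $D$.

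## 4 Convergences

Consider one phase. Let $\pi_t$ be the conditional law of $y_t$. It has a density, so
$$\bar J_t:=\mathbb E_tJ_t=\int\nabla F\,d\pi_t .$$
For each block, define the mean weighted gradient and the movement of the weights:
$$p_l=\frac1T\sum_{t\in I_l}\bar J_t\lambda_t,\qquad\omega_l=\sum_{t\in I_l}\|\lambda_{t+1}-\lambda_t\|_1 .$$

The following theorem says that a phase either improves every objective or finds small values of $\|p_l\|$.

**Theorem 4.1.** Suppose Assumptions 3.1 and 3.2 hold and $B\ge\ln m$. With probability at least $1-(m+3)e^{-B}$, Algorithm 1 has both of the following properties.

(a) If $k=0$, or if the phase passes block $k$ without halting, then
$$f_i(z_{kT})\le f_i(z_0)+12\eta R-40\eta k\rho\qquad(i\in[m]).$$
In particular, a completed phase decreases every objective by at least $28\eta R$.

(b) If the phase halts at block $k$, then
$$\frac1k\sum_{l\le k}\|p_l\|\le59\eta,\qquad\frac1k\sum_{l\le k}\omega_l\le\frac{8\sqrt T\ln m}B .$$

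*Proof.* For the analysis, continue the recursion for all $BT$ steps regardless of the test.

By convexity, $\mathbb E_t\|J_t\lambda_t\|^2\le G^2$. Hence $g_t$ and each $v_{t,i}$ have conditional second moment at most $G^2$. The inequality $[a-\Lambda]_+\le a^2/(4\Lambda)$ bounds the bias caused by clipping:
$$\|\mathbb E_tg_t-\bar J_t\lambda_t\|\le\eta/4,\qquad|\mathbb E_tv_{t,i}-(\bar J_t^\top d_t)_i|\le\eta/4.\tag{3}$$

Following the auxiliary sequence argument of [20], put $e_t=\mathbb E_tg_t-g_t$, $w_0=0$ and $w_{t+1}=\Pi(w_t-e_t/\Lambda)$. Then $\|e_t\|\le2\Lambda$ and $\mathbb E_t\|e_t\|^2\le G^2$. Define
$$Z_t=\langle\lambda_t,v_t\rangle-\langle g_t,d_t\rangle-\langle e_t,w_t\rangle+\frac{\|g_t\|^2+\|e_t\|^2}{2\Lambda}.$$
By (3), the conditional means of $\langle\lambda_t,v_t\rangle$ and $\langle g_t,d_t\rangle$ are both within $\eta/4$ of $\langle\bar J_t\lambda_t,d_t\rangle$. Therefore $\mathbb E_tZ_t\le2\eta$. Moreover,
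$$|Z_t|\le\langle\lambda_t,|v_t|\rangle+\tfrac32\|g_t\|+2\|e_t\|,$$
so $|Z_t|\le7\Lambda$ and $\mathbb E_tZ_t^2\le49G^2$.

Apply Lemma 2.3 to the four types of summands below, with $(\mu,b)$ equal to $(\eta,2)$, $(\eta,1)$, $(G,1)$ and $(2\eta,7)$ respectively. For the second, note that $\langle\lambda_t,v_t^2\rangle/\Lambda\le\langle\lambda_t,|v_t|\rangle$. There are $m+3$ sequences in all, and $\alpha\Lambda B=\eta R$. With the stated probability, for all $k\le B$ and all $i$, writing $S=k\rho$,
$$\alpha\sum_{t<kT}\big((\bar J_t^\top d_t)_i-v_{t,i}\big)\le3\eta S+2\eta R,\tag{4}$$
$$\alpha\sum_{t<kT}\langle\lambda_t,v_t^2\rangle/\Lambda\le2\eta S+\eta R,\tag{5}$$
$$\alpha\sum_{t<kT}\langle\lambda_t,|v_t|\rangle\le(G+\eta)S+\eta R,\tag{6}$$
$$\alpha\sum_{t<kT}Z_t\le9\eta S+7\eta R.\tag{7}$$

(a) Let $\tilde f_i(x)=\mathbb Ef_i(x+\alpha u)$ with $u$ uniform on the unit ball. This function is continuously differentiable, with $\nabla\tilde f_i(x)=\mathbb E\nabla f_i(x+\alpha u)$ and $|\tilde f_i-f_i|\le G\alpha$. Integrating along a step gives the exact identity
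$$\tilde f_i(z_{t+1})-\tilde f_i(z_t)=\alpha(\bar J_t^\top d_t)_i.\tag{8}$$

Since $\gamma\le1/\Lambda$, Lemma 2.2 applies to $a_t=\gamma v_t$. Using $\alpha\ln m/\gamma=\eta R$ and (5),
$$\alpha\sum_{t<kT}v_{t,i}\le Q_k+2\eta S+2\eta R .$$
Combine this with (4), (8) and $2G\alpha\le\eta R$ to get
$$f_i(z_{kT})-f_i(z_0)\le Q_k+5\eta S+5\eta R .$$
When (2) fails, the right side is at most $12\eta R-40\eta S$. The case $k=0$ is trivial.

(b) Apply Lemma 2.1 on $I_l$ to $(g_t,d_t)$ and to $(e_t,w_t)$. Add the two inequalities and maximize over $w$:
$$\Big\|\sum_{t\in I_l}\mathbb E_tg_t\Big\|\le4\Lambda+\sum_{t\in I_l}\big(Z_t-\langle\lambda_t,v_t\rangle\big).$$
By (3) and $\Lambda=\eta T$, it follows that
$$T\|p_l\|\le5\eta T+\sum_{t\in I_l}\big(Z_t-\langle\lambda_t,v_t\rangle\big).$$
Multiply by $\alpha$, sum over $l\le k$, and use (7) and then (2):
$$\rho\sum_{l\le k}\|p_l\|\le14\eta S+7\eta R-Q_k\le59\eta S .$$
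This is the first claim.

For the second, (2) and (6) give $7\eta R-45\eta S<(G+\eta)S+\eta R$. As $\eta\le G/100$, this implies $\eta R\le GS/4$. Thus the right side of (6) is at most $2GS$. Lemma 2.2 now yields
$$\sum_{l\le k}\omega_l\le\frac{4\gamma}\alpha\,2GS=\frac{8k\sqrt T\ln m}B .\qquad∎$$

Inside a phase, an objective may rise by $12\eta R$. The preceding phase pays for this rise.

**Theorem 4.2.** Suppose Assumptions 3.1 and 3.2 hold and $B_j\ge A+j$. There is an event $\mathcal E$ of probability at least $1-\beta$ on which the conclusions of Theorem 4.1 hold in every phase that is run. On $\mathcal E$, PMD halts in some phase $j_*$. If $j_*\ge1$, then for every $i$ and every possible choice of $l$,
$$R_{j_*}\le\frac D{14\eta},\qquad f_i(z_{(l-1)T})\le f_i(x_0)-2\eta R_{j_*}.\tag{9}$$
In particular, $F(\hat x)\le F(x_0)$ on $\mathcal E$.

*Proof.* Apply Theorem 4.1 conditionally at the start of each phase. The failure probabilities sum to at most $\sum_j(m+3)e^{-A-j}\le\beta$.

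On $\mathcal E$, completed phases decrease all objectives. If phase $j\ge1$ is reached, then
$$f_i(x_j)\le f_i(x_0)-28\eta R_{j-1}=f_i(x_0)-14\eta R_j$$
for every $i$. Assumption 3.1 gives $14\eta R_j\le D$, so PMD halts. Theorem 4.1(a) at block $l-1$ gives the second part of (9). If $j_*=0$, the output is $x_0$ itself. ∎

We now choose the step sizes. In the corollaries, Assumptions 3.1 and 3.2 are in force, all conclusions hold on $\mathcal E$, and $\mathbb E_l$ averages only over the final index $l$. Recall that $K=2+D/(\delta\varepsilon)$.

**Corollary 4.1.** Set $R_0=\delta/2$ and $B_j=2^j+A$. Then $F(\hat x)\le F(x_0)$ and $\mathbb E_l\,r_\delta(\hat x)\le\varepsilon$. The number of samples is
$$O\Big(\frac{G^2}{\varepsilon^2}\Big(K+\ln\frac m\beta\,\ln K\Big)\Big).$$

*Proof.* In every phase $\rho\le\delta/2$. If $j_*\ge1$, the measures $\pi_t$ with $t\in I_l$ are supported within distance $\rho+\alpha\le\delta$ of $\hat x$. If $j_*=0$, they are supported within distance $R_0+\alpha\le\delta$ of $\hat x=x_0$.

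In both cases column $i$ of $\bar J_t$ belongs to $\partial_\delta f_i(\hat x)$. Thus $r_\delta(\hat x)\le\|p_l\|$, and Theorem 4.1(b) applies.

By (9), $2^{j_*}\le15K$. The sample count is at most $T\big(2^{j_*+1}+A(j_*+1)\big)$. ∎

**Corollary 4.2.** Set $R_0=\delta/2$ and $B_j=2^j+A+\lceil T\ln m\rceil$. Then $F(\hat x)\le F(x_0)$ and $\mathbb E_l\,r_\delta(\hat x,\hat\lambda)\le\varepsilon$. The number of samples is
$$O\Big(\frac{G^2}{\varepsilon^2}\Big(K+\Big(\frac{G^2}{\varepsilon^2}\ln m+\ln\frac1\beta\Big)\ln K\Big)\Big).$$

*Proof.* The support bounds above give
$$\frac1T\sum_{t\in I_l}\bar J_t\hat\lambda=\frac1T\sum_{t\in I_l}\int\nabla f_{\hat\lambda}\,d\pi_t\ \in\ \partial_\delta f_{\hat\lambda}(\hat x).$$
This holds for each realization, so the dependence of $\hat\lambda$ on the samples does not matter.

Since $\|\lambda_t-\hat\lambda\|_1\le\omega_l$ on $I_l$, the displayed vector has norm at most $\|p_l\|+G\omega_l$. By Theorem 4.1(b), the average of this bound is at most $59\eta+8\eta\le\varepsilon$. The samples are counted as before. ∎

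**Corollary 4.3.** Suppose also that every $\nabla f_i$ is $L$-Lipschitz, and put $\ell=\ln(2+LD/\varepsilon^2)$.

(a) Use the parameters of Corollary 4.1 with $\delta=\varepsilon/L$. Then $F(\hat x)\le F(x_0)$ and $\mathbb E_l\min_{\lambda\in\Delta^m}\|\nabla F(\hat x)\lambda\|\le2\varepsilon$. The number of samples is $O(G^2LD\varepsilon^{-4}+G^2A\ell\varepsilon^{-2})$.

(b) Suppose further that every Hessian is $H$-Lipschitz. Set $R_0=\eta/L$, $B_0=A$, and
$$B_j=A+j+\Big\lceil\sqrt T+R_j\sqrt{H/\eta}+\big(LR_j\sqrt T\ln m/\eta\big)^{1/2}\Big\rceil\qquad(j\ge1).$$
Return $\bar x=x_0$ if $j_*=0$, and otherwise $\bar x=T^{-1}\sum_{t\in I_l}(z_t+\alpha d_t/2)$. Then $F(\bar x)\le F(x_0)$ and $\mathbb E_l\|\nabla F(\bar x)\hat\lambda\|\le\varepsilon$. The number of samples is
$$O\Big(\frac{G^2\big(D\sqrt H+\sqrt{GLD\ln m}\big)}{\varepsilon^{7/2}}+\frac{G^2}{\varepsilon^2}\Big(\frac G\varepsilon+A+\ell\Big)\ell\Big).$$

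*Proof.* (a) Every element of $\partial_\delta f_i(x)$ is within $L\delta=\varepsilon$ of $\nabla f_i(x)$. Apply Corollary 4.1.

(b) If $j_*=0$, all the measures $\pi_t$ are supported within $2R_0$ of $x_0$. Hence $\|\nabla F(x_0)\hat\lambda\|\le\|p_l\|+2\eta$, which suffices.

Let $j_*\ge1$, and write $R=R_{j_*}$ and $B=B_{j_*}$. We have $\|\bar x-z_{(l-1)T}\|\le\rho$ and $G\rho\le\eta R$. So (9) gives $F(\bar x)\le F(x_0)$.

The measure $T^{-1}\sum_{t\in I_l}\pi_t$ has barycenter $\bar x$ and is supported within $2\rho$ of it. Put $M_t=\bar J_t-\nabla F(\bar x)$. Then
$$p_l-\nabla F(\bar x)\hat\lambda=\frac1T\sum_{t\in I_l}M_t\hat\lambda+\frac1T\sum_{t\in I_l}M_t(\lambda_t-\hat\lambda).$$
In the first term the linear part of the Taylor expansion cancels, so its norm is at most $2H\rho^2\le2\eta$. The second term has norm at most $2L\rho\,\omega_l$. Its average over $l$ is at most $16LR\sqrt T\ln m/B^2\le16\eta$. Altogether $\mathbb E_l\|\nabla F(\bar x)\hat\lambda\|\le77\eta\le\varepsilon$.

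Finally, (9) gives $R=O(D/\varepsilon)$ and $j_*=O(\ell)$. Summing the geometric series in $T\sum_{j\le j_*}B_j$ gives the count. ∎

## 5 Lower Bounds

Let $N^*=N^*(m,G,D,\delta,\varepsilon)$ be the least $N$ with the following property. Some randomized algorithm makes at most $N$ queries and returns a $(\delta,\varepsilon)$-solution with probability at least $2/3$, on every instance in every dimension that satisfies Assumptions 3.1 and 3.2. The algorithm sees the whole sampled Jacobian and may query anywhere.

Both constructions below use $x_0=0$, radius $1$ and accuracy $1/5$. The substitution
$$F(x)\ \longmapsto\ 5\varepsilon\delta\,F(x/\delta)\tag{10}$$
converts these to radius $\delta$ and accuracy $\varepsilon$, and multiplies gradients by $5\varepsilon$.

We also use the following fact. Suppose every $f_i$ decreases along $d$ at rate at least $c$ throughout the open ball of radius $2$ around $x$. Then $\langle g,d\rangle\le-c$ for all $g\in\partial_1f_i(x)$, and hence
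$$r_1(x)\ge c/\|d\|.\tag{11}$$

### 5.1 The cost of many objectives

**Theorem 5.1.** There is an absolute constant $C$ such that, if $G\ge C\varepsilon$ and $K\ge C$, then
$$N^*\ge\frac{G^2}{C\varepsilon^2}\,\ln m\,\ln K .$$

The instance hides a path in an $m$-ary tree. At scale $j$, one unknown objective rises unless the iterate follows the next edge of the path. A second penalty, shared by all objectives, prevents a scale from being skipped.

*Proof.* **Construction.** Fix a depth $h\ge20$ and put $a_j=32^j$. Write $x=(\tau,y)$, where $\tau\in\mathbb R$ and $y$ has one coordinate $y_\nu$ for each word $\nu$ over $[m]$ of length $1,\dots,h$. Let $\nu^-$ be $\nu$ without its last letter. Define
$$q_\nu=\tau-y_\nu,\qquad q_\emptyset=0,\qquad c_j=\min\{a_j/8,\ 33a_j-\tau,\ 300a_j-\|y\|\},$$
$$b=\max\{-\tau,\ \tau-4a_h\}+\|y\|/4 .$$
The penalties of *level* $j$ are
$$P_\nu=\big[\min\{q_\nu-a_j,\ a_j/2-q_{\nu^-},\ c_j\}\big]_+\qquad(|\nu|=j,\ 1\le j\le h),$$
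$$V_\nu=\big[\min\{q_\nu-a_j/8,\ \tau-a_j/2,\ c_j\}\big]_+\qquad(|\nu|=j-1,\ 2\le j\le h).$$

Choose a hidden word $(i_1,\dots,i_h)$ uniformly, and let $\nu_j$ be its prefix of length $j$. Set
$$f_i=b+300\Big(\sum_{j:\,i_j=i}P_{\nu_j}+\sum_{j=2}^hV_{\nu_{j-1}}\Big).$$
Then $F(0)=0$ and $f_i\ge-2a_h$.

**Step 1: points satisfying (1) follow the hidden path.** Suppose $F(x)\le0$. Then $b(x)\le0$, so
$$0\le\tau\le4a_h,\qquad\|y\|\le\min\{4\tau,\ 8a_h\}.\tag{12}$$
Let $j=0$ if $\tau<a_1$. Otherwise define $j\le h$ by $a_j\le\tau<a_{j+1}$. We claim that
$$q_{\nu_j}<9a_j/8\qquad\text{if }j\ge1.\tag{13}$$

Indeed, $c_j=a_j/8$ by (12). Since $b>-32a_j$, every penalty that occurs in some objective is smaller than $a_j/8$. For $j\ge2$, applying this to $V_{\nu_{j-1}}$ gives $q_{\nu_{j-1}}<a_j/4$. For $j=1$ the same inequality holds because $q_\emptyset=0$. The last two entries in the minimum defining $P_{\nu_j}$ are therefore at least $a_j/8$. Its first entry must be smaller than $a_j/8$, which is (13).

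**Step 2: such points are not stationary before the last scale.** Suppose in addition that $\tau\le2a_h-2$. Let $U$ be the open ball of radius $2$ around $x$, with points $(\tau',y')$. Let $d$ have entry $1$ in coordinate $\tau$ and in the coordinates $y_{\nu_l}$ with $l\in[h]$ and $j-2\le l\le j+1$. All its other entries are zero. Then $\|d\|\le\sqrt5$, and $b$ decreases along $d$ at rate at least $1/2$ on $U$.

We check that no penalty of level $l$ occurring in $F$ increases along $d$ on $U$.

- If $l\le j-2$, then $\tau'>33a_l$, and both penalties vanish.
- If $l\ge j+2$, then $q_{\nu_l}\le5\tau+4<a_l$ and $\tau'<a_l/2$ on $U$. Both penalties vanish.
- Suppose $|l-j|\le1$. Both $q_{\nu_l}$ and $q_{\nu_{l-1}}$ are constant along $d$. Wherever $\tau'<33a_l$ in $U$, we have $\|y'\|\le4\tau'+10<133a_l$. So the entry $300a_l-\|y'\|$ can be deleted without changing either penalty on $U$. The only remaining entry that increases along $d$ is $\tau'-a_l/2$ in $V_{\nu_{l-1}}$. For $l\le j$, it exceeds $a_l/8$ and can also be deleted. For $l=j+1\ge2$, (13) gives $q_{\nu_j}<9a_j/8+4<a_l/8$ on $U$, so $V_{\nu_j}$ vanishes there.

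By (11), $r_1(x)\ge1/(2\sqrt5)>1/5$.

Every $(1,1/5)$-solution therefore has $\tau>2a_h-2$. By (12) and (13), it satisfies
$$y_{\nu_h}\ge a_h/2,\qquad\|y\|\le8a_h .$$
Thus a solution determines a list of at most $256$ words that contains the hidden word.

**Step 3: the oracle.** For $2\le j\le h$ and $|\nu|=j-1$, put
$$\bar V_j=\big[\min\{\tau-a_j/2,\ c_j\}\big]_+,\qquad W_\nu=\bar V_j-V_\nu .$$
Let $\theta_\nu=1$ if $\nu$ is a prefix of the hidden word, and $\theta_\nu=0$ otherwise. With independent standard normal variables $\xi_\nu$, define
$$f_i(\cdot\,;\xi)=b+300\Big(\sum_{j=2}^h\bar V_j+\sum_{\nu\text{ ends in }i}(\theta_\nu+\sigma\xi_\nu)P_\nu-\sum_{1\le|\nu|<h}(\theta_\nu+\sigma\xi_\nu)W_\nu\Big).$$
Its mean is $f_i$. The oracle differentiates term by term, using $0$ for a term that is not differentiable at the query point.

The functions $\bar V_j$, $P_\nu$ and $W_\nu$ are $3$-Lipschitz. At a level $j\ge2$, their closed supports obey the following restrictions.

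- On the support of $\bar V_j$, we have $a_j/2\le\tau\le33a_j$.
- On the support of $P_\nu$, we have $y_{\nu^-}-y_\nu\ge a_j/2$ and $\|y\|\le300a_j$. In particular, $|y_\nu|$ or $|y_{\nu^-}|$ is at least $a_j/4$.
- On the support of $W_\nu$, we have $y_\nu\ge a_j/4$ and $\|y\|\le300a_j$.

At a given point, the first condition holds for at most two levels. The other two require $a_j/4\le\|y\|\le300a_j$, which holds for at most three levels. At each such level, at most $1200^2$ coordinates have magnitude at least $a_j/4$.

A word ending in $i$ is determined by its parent, and only one such word has length $1$. Hence, for each $i$, the number of terms whose support contains a given point is bounded by an absolute constant. It follows that, for an absolute constant $C_1$, each $f_i$ is $C_1$-Lipschitz and
$$\mathbb E\|\nabla f_i(x;\xi)\|^2\le C_1^2(1+\sigma^2).$$

**Step 4: information.** The whole answer at $x$ is a fixed function of the variables $\theta_\nu+\sigma\xi_\nu$ for which $x$ lies in the support of $P_\nu$ or $W_\nu$. These words have at most seven different lengths. At most seven of them therefore have $\theta_\nu=1$.

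Consequently the Kullback–Leibler divergence of one answer from its law under $\theta=0$ is at most $7/(2\sigma^2)$. By the chain rule, the mutual information $\mathcal I$ between the hidden word and the transcript of $N$ adaptive queries is at most $7N/(2\sigma^2)$.

By Step 2, a successful algorithm lists the hidden word among $256$ candidates with probability at least $2/3$. Fano's inequality for lists gives
$$\mathcal I\ge\tfrac23\ln(m^h/256)-\ln2\ge\tfrac13h\ln m,$$
where we used $h\ge20$. Thus $N\ge\sigma^2h\ln m/11$.

Finally apply (10), with
$$\sigma=\frac G{10C_1\varepsilon},\qquad h=\Big\lfloor\log_{32}\frac D{10\delta\varepsilon}\Big\rfloor .$$
For large $C$, we have $\sigma\ge1$, $h\ge20$ and $h=\Omega(\ln K)$. Assumptions 3.1 and 3.2 hold, and the bound follows. ∎

### 5.2 The cost of one objective

The next bound is essentially that of [13]. We give a short proof for our success criterion.

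**Theorem 5.2.** There is an absolute constant $C$ such that $N^*\ge G^2K/(C\varepsilon^2)$ whenever $C\le K\le G^2/(C\varepsilon^2)$.

*Proof.* Let $y\in\mathbb R^{h\times M}$. Choose $i_1,\dots,i_h$ independently and uniformly from $[M]$. Write $w_j=y_{j,i_j}$, $w_0=+\infty$ and $y_-=[-y]_+$. All objectives equal
$$f(y)=\frac{\|y\|}{10}+\|y_-\|-\sum_{j=1}^h\psi_j,\qquad\psi_j=\Big[\min\Big\{5(w_{j-1}-1),\ w_j+10,\ 30,\ 1000-\frac{\|y\|}h\Big\}\Big]_+ .$$
This function is $9\sqrt h$-Lipschitz, $f(0)\le0$, and $f\ge-30h$.

If $f(y)\le f(0)$, then $\|y\|\le300h$. Within distance $2$ of such a point, the last entry of $\psi_j$ is inactive, so $\psi_j$ is nondecreasing in every coordinate. There is a descent direction in each of two cases.

- If $\|y_-\|\ge5$, then $f$ decreases along $y_-/\|y_-\|$ at rate at least $3/7-1/10$ on that ball.
- If $\|y_-\|<5$ and some $w_j<10$, take the first such $j$. Then $\psi_j=w_j+10$ on the ball, so $f$ decreases along coordinate $w_j$ at rate at least $9/10$.

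By (11), every $(1,1/5)$-solution has $w_h\ge10$.

Let $p$ be the largest index $j\ge0$ with $w_j\ge1$. The terms $\psi_j$ with $j\ge p+2$ vanish near $y$. The oracle differentiates term by term as before, but multiplies $\nabla\psi_{p+1}$, if $p<h$, by $\xi/\zeta$, where $\xi$ is Bernoulli with mean $\zeta$. The same vector is returned for every objective. It is unbiased almost everywhere and has second moment at most $81h+25/\zeta$.

Let $k$ count the earlier queries with $\xi=1$. Call a query, or the output, a *hit* if $\|y\|\le1000h$ and $w_j\ge1$ for some $j>k$. Consider a simulated run that computes $p$ using only the indices $j\le k$ and drops the terms beyond $\psi_{p+1}$. All the $\psi_j$ vanish when $\|y\|>1000h$, so this run agrees with the real one until the first hit.

In the simulated run, conditionally on the Bernoulli variables, each query is independent of the indices $i_j$ with $j>k$. A point with $\|y\|\le1000h$ has at most $10^6h^2$ coordinates of size at least $1$. The probability of any hit is therefore at most $(N+1)10^6h^2/M$, which is below $1/6$ for large $M$.

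Without a hit, success requires $k\ge h$ at the end. By Markov's inequality, this has probability at most $N\zeta/h$. Hence $N\ge h/(2\zeta)$.

Apply (10) with $h=\lfloor D/(150\delta\varepsilon)\rfloor$ and $\zeta=1250\varepsilon^2/G^2$. In the stated range, both assumptions hold and $h=\Omega(K)$. ∎

### 5.3 The optimal sample complexity

**Theorem 5.3.** There is an absolute constant $C$ such that, for all $m\ge2$ and $C\le K\le G^2/(C\varepsilon^2)$,
$$\boxed{\;N^*=\Theta\Big(\frac{G^2D}{\delta\varepsilon^3}+\frac{G^2}{\varepsilon^2}\,\ln m\,\ln\frac D{\delta\varepsilon}\Big),\;}$$
with absolute implied constants.

*Proof.* Theorems 5.1 and 5.2 give the lower bound. For the upper bound, apply Corollary 4.1 with accuracy $\varepsilon/4$ and $\beta=1/9$, and abort if its sample bound is exceeded. By Markov's inequality, the output is a $(\delta,\varepsilon)$-solution with probability at least $\frac89\cdot\frac34=\frac23$. ∎

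## 6 MOO Problems with Preferences

Suppose a user has a preference function $f_0$ and known caps $\bar f_i\ge f_i(x_0)$. Consider
$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\le\bar f_i,\quad i\in[m].$$
Assume that $f_0,\dots,f_m$ are $G$-Lipschitz and satisfy Assumption 3.2, and that $f_0(x_0)-\inf f_0\le D_0$. To recognize nearly active caps, assume also that a query returns unbiased estimates of the values $f_i(x)$, each with variance at most $\sigma^2$.

Fix a tolerance $\chi>0$. We use Algorithm 1 inside Zoutendijk's scheme of feasible directions [21]. A round at $x$ has three steps.

1. Compute median-of-means estimates $\hat f_i$ of $f_i(x)$ with accuracy $\chi$. Put $\mathcal A=\{i:\hat f_i\ge\bar f_i-G\delta-\chi\}$.
2. Run Phase$(x,\delta/2,B)$ on $f_0$ and the $f_i$ with $i\in\mathcal A$. If $\mathcal A$ is empty, list $f_0$ twice.
3. If the phase halts, return $x$. Otherwise start the next round at its output.

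**Theorem 6.1.** Let $N_0=1+\lceil D_0/(14\eta\delta)\rceil$ and $B=\lceil\ln(2(m+4)N_0/\beta)\rceil$. With probability at least $1-\beta$, this method uses
$$O\Big(N_0B\Big(\frac{G^2}{\varepsilon^2}+\frac{\sigma^2}{\chi^2}\Big)\Big)$$
samples and returns an exactly feasible point $x$ satisfying the approximate Fritz John condition
$$\operatorname{dist}\Big(0,\ \operatorname{conv}\Big(\partial_\delta f_0(x)\ \cup\bigcup_{i:\,f_i(x)\ge\bar f_i-G\delta-2\chi}\partial_\delta f_i(x)\Big)\Big)\le\varepsilon .$$

*Proof.* With $O((1+\sigma^2/\chi^2)B)$ samples per round, all value estimates in the first $N_0$ rounds are accurate with probability at least $1-\beta/2$. The conclusions of Theorem 4.1 hold in all these rounds with probability at least $1-\beta/2$. Work on both events.

A completed round decreases $f_0$ and every $f_i$ with $i\in\mathcal A$ by at least $14\eta\delta$. Each remaining constraint has slack greater than $G\delta$, and the point moves by at most $\delta/2$. Feasibility is therefore preserved, and some round among the first $N_0$ halts.

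In that round, all the measures $\pi_t$ are supported within $\delta$ of $x$. Every $i\in\mathcal A$ satisfies $f_i(x)\ge\bar f_i-G\delta-2\chi$. Hence each $p_l$ lies in the displayed convex hull. By Theorem 4.1(b), one of them has norm at most $59\eta\le\varepsilon$. ∎

This is a stochastic counterpart of the exact-oracle guarantee in [15].

## 7 Conclusion

Running the saddle point updates of MSMD along a moving path removes both the inner subproblem solver and the smoothness assumption. With high probability, the output is no worse than the initial point in any objective. The sample complexity is the single-objective cost plus $G^2\varepsilon^{-2}\ln m\ln K$, and this is optimal up to absolute constants in the range of Theorem 5.3.

The guarantee (1) concerns the output, and intermediate iterates may violate it. As in [13], the lower bound on the first term requires $K\lesssim G^2/\varepsilon^2$. We have not shown that the additional $\varepsilon^{-4}$ term in Corollary 4.2 is necessary. Whether certifying stationarity with one weight vector is inherently more expensive remains open.
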